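# On the positive irrepresentability curve: known signs take the LASSO beyond n / log p

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the regression model $Y=X\beta^*+\varepsilon$ with $n$ observations and $p>n$ variables. Tardivel and Bogdan introduced the *positive irrepresentability curve* of a design. Its value at $r$ is the proportion of supports of size $r$ on which a positive signal satisfies the irrepresentable condition. We ask how far a good design can keep this curve close to 1. For a standard Gaussian design it falls at $r\approx n/(2\log p)$, and the known guarantees for deterministic designs stop at the same order.

We show that this order is not a limit. For any fixed ratio $p/n$, there are designs for which the LASSO, with no thresholding, recovers the sign of almost all positive signals with $r\le cn/\sqrt{\log n}$ nonzero components. When $p/n>2$, the exponent $1/2$ is optimal for incoherent frames with well-conditioned supports. When $n/p>1-1/m$, a second construction reaches the order $n/(\log n)^{1/(2m)}$. It reaches sparsities proportional to $p$ when $p-n$ is of order $p/\log\log p$.

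**Keywords:** Generalized quadrangle, Irrepresentability curve, LASSO, Positive signals, Sign estimation.

## 1 Introduction

We work in the linear model
$$Y=X\beta^*+\varepsilon,$$
where $X=(X_1|\dots|X_p)$ is an $n\times p$ matrix, $n<p$ and $\varepsilon\sim\mathcal N(0,\sigma^2 Id)$. The target is $\mathrm{sign}(\beta^*)$, which is estimated by the sign of the LASSO
$$\hat\beta(\lambda):=\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \tfrac12\|Y-X\beta\|_2^2+\lambda\|\beta\|_1 .$$
Let $S$ be the support of $\beta^*$. The irrepresentable condition [5, 17] requires that the columns of $X_S$ are linearly independent and that
$$\|X_{\overline S}'X_S(X_S'X_S)^{-1}\mathrm{sign}(\beta^*_S)\|_\infty\le1. \tag{1}$$
When it fails, the probability of sign recovery is at most $1/2$, however large the signal [14, 16]. To describe a design, Tardivel and Bogdan [14] plot the proportion of sign vectors which satisfy (1). They also draw this curve for positive signals alone.

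**Definition 1 (Positive irrepresentability curve [14])** *We denote by $p^X_{\mathrm{IC}+}(r)$ the proportion of sets $S\subset\{1,\dots,p\}$ of size $r$ for which the irrepresentable condition holds with $\mathrm{sign}(\beta^*_S)=\mathbf 1$.*

Up to sign changes of the columns, this covers every situation in which the direction of each potential effect is known. In the experiments of [14], with $p=3n$ and equicorrelated Gaussian entries, positivity makes identifiability easier and irrepresentability harder. This leads to the following question.

*How far can the positive irrepresentability curve stay close to 1 when the design is well chosen?*

Earlier results suggest the answer $n/\log p$. For a standard Gaussian design, Wainwright [16] proved that the transition occurs at $n\approx2r\log(p-r)$, whatever the signs. For deterministic designs with unit columns and coherence $O(1/\log p)$, Candès and Plan [3] obtained recovery of random supports with random signs when $r\le cp/(\|X\|^2\log p)$. This is at most $cn/\log p$. Preconditioning [7] can restore (1), but we know of no guarantee beyond this order when $p/n>1$ is fixed. Basis pursuit, in contrast, recovers positive signals at sparsities proportional to $n$ [4].

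The closest work is that of Stallrich, Young, Weese, Smucker and Edwards [13]. They optimize designs for LASSO sign recovery and show that small positive correlations are favourable when the signs are known. Their results concern the probability of recovery at a given sparsity. We show that known signs allow a larger order of sparsity than the guarantees above.

### 1.1 Organization of the article

In section 2, theorem 1 gives designs which reach $n/\sqrt{\log n}$, and theorem 2 gives better designs when $p<2n$. In section 3, theorem 3 shows that the exponent of theorem 1 is optimal among incoherent frames. The proofs are in the appendix.

### 1.2 Notations and assumptions

- $\|M\|$ is the operator norm, $\|M\|_F$ is the Frobenius norm and $\mathbf 1$ is a vector of ones.
- $F$ is a matrix with unit columns, and $\Sigma:=F'F$. Its coherence is $\max_{i\ne j}|\Sigma_{ij}|$.
- When the columns of $F_S$ are independent, we set
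$$\kappa(S):=\Sigma_{SS}^{-1}\mathbf 1,\qquad w(S):=F_S\,\kappa(S),\qquad u_j(S):=\langle F_j,w(S)\rangle .$$
Thus $w(S)$ is the shortest solution of $F_S'w=\mathbf 1$. We set $w(\emptyset)=0$.

We do not assume general position. Our constructions satisfy (1) strictly, so a small perturbation puts them in general position without affecting the bounds on the curve.

## 2 The positive irrepresentability curve can go beyond n / log p

### 2.1 Only one side of the condition matters

For a positive signal and the design $F$, condition (1) reads $|u_j(S)|\le1$ for $j\notin S$. The one-sided condition $u_j(S)\le1$ is the one which governs the nonnegative LASSO [12]. One extra observation removes the other side. Let
$$F^+:=\frac1{\sqrt2}\begin{pmatrix}F\\ \mathbf 1'\end{pmatrix}.$$
This design has unit columns and Gram matrix $(\Sigma+\mathbf 1\mathbf 1')/2$.

**Proposition 1** *Let $S\neq\emptyset$ be such that the columns of $F_S$ are independent, and let $e:=\mathbf 1'\kappa(S)$. The quantities associated with $F^+$ are*
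$$\kappa^+(S)=\frac{2\kappa(S)}{1+e},\qquad u_j^+(S)=\frac{u_j(S)+e}{1+e}\ \ge0 .$$
*In particular, a positive signal with support $S$ satisfies (1) for $F^+$ if and only if $u_j(S)\le1$ for all $j\notin S$. The same holds with strict inequalities.*

### 2.2 Designs with any fixed ratio p / n

**Theorem 1** *Let $R>1$. There are $c,C>0$ such that, for $n$ large enough and $n<p\le Rn$, there is an $(n-1)\times p$ matrix $F$ with unit columns, coherence at most $(\log p)^{-1/2}$ and $\|\Sigma\|\le C\log\log p$, for which the following holds with $X=F^+$.*

**Irrepresentability:** *For every $1\le r\le cn/\sqrt{\log n}$, a proportion at least $1-1/p$ of the sets $S$ of size $r$ satisfy*
$$\lambda_{\min}(\Sigma_{SS})\ge\tfrac13\qquad\text{and}\qquad\max_{j\notin S}u_j(S)\le\tfrac12. \tag{2}$$
*Consequently $p^X_{\mathrm{IC}+}(r)\ge1-1/p$.*

**Sign recovery:** *For a proportion at least $1-1/p$ of the sets $S$ of size $r$, every $\beta^*$ with support $S$ and $\min_{i\in S}\beta_i^*\ge C\sigma\log p$ satisfies*
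$$\mathbb P\big(\mathrm{sign}(\hat\beta(\lambda))=\mathrm{sign}(\beta^*)\big)\ge1-2/p\qquad\text{for }\lambda=17\sigma r\sqrt{\log p}.$$

The required signal exceeds the level $\sigma\sqrt{\log p}$ of an orthonormal design by a factor of order $\sqrt{\log p}$ only.

### 2.3 Designs with p < 2n

**Theorem 2** *Let $\eta\in(0,1)$. There is $c>0$ such that the following holds for $p$ large enough. Let $n<p$, and let $m$ be an integer with $2\le m\le\log p$ and $m(p-n)\le(1-\eta)p$. There is an $n\times p$ design $X$ with unit columns such that*
$$p^X_{\mathrm{IC}+}(r)\ge1-\frac1p\qquad\text{for all }r\le p\left(\frac c{\sqrt{\log p}}\right)^{1/m}.$$
*This remains true when the inequality in (1) is required to be strict.*

Two cases are worth stating.

1. If $n/p$ converges to a limit in $(1-1/m,1)$, the curve stays close to 1 up to the order $n/(\log n)^{1/(2m)}$.
2. Let $\rho\in(0,1)$ and $m=\lceil\log\log p/\log(1/\rho)\rceil$. If $p-n\le p/(2m)$, the curve stays close to 1 up to $r=\rho p$.

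The strict form of (1) gives sign recovery once $\lambda$ and the signal are large enough. We do not quantify the signal strength in theorem 2.

### 2.4 Example

Let the columns of $F$ be the three vertices of an equilateral triangle centred at 0, and let $S=\{1,2\}$. Then $\kappa(S)=(2,2)'$ and $u_3(S)=-2$. Condition (1) fails for $F$, but on the harmless side: proposition 1 gives $u_3^+(S)=2/5$.

More generally, when $k<m$ of the $m$ vertices of a centred regular simplex are active, the other vertices have $u_j=-k/(m-k)$. Such a block fails only when all its vertices are active. A direct sum of simplices needs $m$ of order $\log p$ to avoid this event at linear sparsity, so it saves only about $p/\log p$ observations. Theorem 2 saves about $p/\log\log p$ observations by letting a second design handle the fully active simplices.

## 3 The exponent 1/2 is optimal for incoherent frames

Classical sign recovery theorems assume both (1) and a lower bound on $\lambda_{\min}(\Sigma_{SS})$ [16, 17]. Given $B\ge1$, we call $S$ *stable* if $\lambda_{\min}(\Sigma_{SS})\ge1/B$. We call $S$ *good* if it is stable and $u_j(S)\le1$ for all $j\notin S$.

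**Theorem 3** *Let $\eta,a>0$ and $0<b<1/2$. Consider a sequence of $n\times p$ matrices $F$ with unit columns, with $p\to\infty$, such that*
$$p\ge(2+\eta)n,\qquad\max_{i\ne j}|\Sigma_{ij}|\le(\log p)^{-a},\qquad\|\Sigma\|\le B=(\log p)^{o(1)}.$$
*Let $S$ contain each index independently with probability $(\log p)^{-b}$. Then*
$$\mathbb P(S\text{ is good})\le\mathbb P(S\text{ is not stable})+o(1).$$
*In particular $\mathbb P(S\text{ is good})\le1/2+o(1)$.*

Given its size, $S$ is uniform, and $p=\mathrm{tr}\,\Sigma\le Bn$. Hence the proportion of good sets is at most $1/2+o(1)$ at some sparsity $r\le n(\log n)^{-b+o(1)}$. By proposition 1, this limits both $F$ and $F^+$.

The matrices of theorem 1 satisfy these assumptions when $p/n$ converges to a finite limit larger than 2. In this regime, and within this class, the largest sparsity up to which almost all supports can be good is therefore
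$$\frac{n}{(\log n)^{1/2+o(1)}}.$$

## 4 Conclusion

With known signs and a suitable design, the LASSO recovers the sign of signals with many more than $n/\log p$ nonzero components. The order $n/\sqrt{\log n}$ is attainable at every fixed ratio $p/n$, and the exponent of the logarithm can be made arbitrarily small by taking this ratio close to 1.

Theorem 3 does not cover coherent or ill-conditioned designs. We have not proved that the exponent $1/2$ is optimal among all designs with $p>2n$, nor that the exponents of theorem 2 are optimal. The constants are large, so the results say nothing at the sizes simulated in [14].

## 5 Appendix

### 5.1 Main ideas for the proofs

**Theorem 1:** For a Gaussian design, the factor $\log p$ comes from the upper tail of $u_j(S)$. We suppress this tail with very skewed correlations: a few equal $-1/q$ and the others equal $1/q^2$. These are the correlations of the spherical codes that Cameron, Goethals and Seidel [2] attach to generalized quadrangles. After a random thinning of the code, the negative correlations can only decrease $u_j(S)$. This is the inverse positivity of M-matrices, which plays a similar role in linear complementarity [8]. The thinning is analysed with Maurey's empirical method [10], as in [11].

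**Theorem 2:** Each column is replaced by a simplex with $m$ vertices. The original column is active only when all these vertices are active, so the density $r/p$ becomes $(r/p)^m$.

**Theorem 3:** We modify the support so as to force $u_j>1$ for a random $j$. A second moment argument, standard in testing theory [6], shows that the law of the support is almost unchanged. Such a modification exists when tiny correlations carry enough variance, and also when there are enough positive correlations. The trace of a cube shows that one of the two must occur. This last argument is modelled on the eigenvalue bound for triangle-free graphs (see [1]).

### 5.2 Proofs

**Proof of proposition 1:** We have $(\Sigma_{SS}+\mathbf 1\mathbf 1')\kappa(S)=(1+e)\mathbf 1$, which gives both formulas. Moreover $e=\|w(S)\|_2^2\ge1$, because $\langle F_i,w(S)\rangle=1$ for $i\in S$. Thus $|u_j(S)|\le\sqrt e\le e$ and $u_j^+(S)\ge0$. □

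#### Proof of theorem 1

We use two published facts.

*Generalized quadrangles* [2, 9]. For every prime power $q$ there is a generalized quadrangle of order $(q,q^2)$. Its collinearity graph has $N=(q+1)(q^3+1)$ vertices and is regular of degree $q(q^2+1)$. Two distinct vertices have at most $q^2+1$ common neighbours. On $\mathbf 1^\perp$ its eigenvalues are $q-1$ and $-(q^2+1)$, the latter with multiplicity $d=q(q^2-q+1)$.

*Chernoff's inequality* [15, theorem 1.1]. Let $Z$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most 1, with $\|\mathbb EZ\|\le\mu$. Then
$$\mathbb P(\|Z\|\ge x)\le d\,(\mathrm e\mu/x)^x\qquad\text{for }x\ge\mu. \tag{3}$$
We also use (3) for scalars, with $d=1$.

Let $A$ be the adjacency matrix of the collinearity graph divided by $q-1$, and set
$$\Gamma:=(1-q^{-2})(Id-A)+q^{-2}\mathbf 1\mathbf 1'.$$
The diagonal entries of $\Gamma$ are 1, and its other entries are $-1/q$ or $1/q^2$. From the spectrum above, $\Gamma$ is $(q+1)^2/q$ times an orthogonal projection of rank $d$. It is therefore the Gram matrix of $N$ unit vectors in $\mathbb R^d$, with $d\le q^3$. Set $k:=\lfloor q^2/2000\rfloor$.

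**Lemma 1** *Let $K$ be a positive integer. For $q$ large enough, there is a set $\Omega$ of $Kq^3$ vertices such that $\|\Gamma_{\Omega\Omega}\|\le4\log q$ and $\|A_{UU}\|\le1/2$ for every $U\subset\Omega$ with $|U|\le k$.*

**Proof:** Let $\mathcal V$ be the set of nonnegative unit vectors of $\mathbb R^N$ with at most $q^2-1$ nonzero components. Let $v,\tilde v\in\mathcal V$. Since $A$ has nonnegative entries and $\Gamma\succeq0$,
$$2\tilde v'Av\le(v+\tilde v)'A(v+\tilde v)\le\|v+\tilde v\|_2^2+\frac{\|v+\tilde v\|_1^2}{q^2-1}\le8 .$$
So the $q^2-1$ largest components of $Av$ have Euclidean norm at most 4. It follows that
$$\mathrm{card}\{i:(Av)_i\ge t\}\le16/t^2\qquad\text{for }t\ge5/q. \tag{4}$$

*Step 1: covering the level sets.* Call *levels* the numbers $t=2^l\cdot20/q\le1$, with $l\ge0$ an integer. Fix a level $t$ and $v\in\mathcal V$, and let $M:=\lceil120\log q/t\rceil$. Make $M$ independent draws, each giving the vertex $i$ with probability $v_i/q$ and nothing otherwise. This is possible because $\|v\|_1\le q$. Let $\hat v$ be $q/M$ times the vector of counts.

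Then $(A\hat v)_i$ has mean $(Av)_i$ and is a sum of independent variables with values in $[0,2/M]$. Let $H:=\{i:(A\hat v)_i\ge t/2\}$. By the multiplicative Chernoff bounds, each vertex violates
$$\{i:(Av)_i\ge t\}\subset H\subset\{i:(Av)_i\ge t/4\}$$
with probability at most $\exp(-tM/24)\le q^{-5}$. So some outcome satisfies both inclusions, and then $|H|\le256/t^2$ by (4).

The set $H$ is determined by the draws. Hence there is a family of at most $(N+1)^M\le\exp(700\log^2q/t)$ sets, each of size at most $256/t^2$, such that every set $\{i:(Av)_i\ge t\}$ with $v\in\mathcal V$ lies in one of them.

*Step 2: thinning.* Put each vertex in $\Omega$ independently with probability $2K/q$. For a set $H$ of the family, $\mathbb E|H\cap\Omega|\le26K/t$. By (3) and union bounds, the following hold with probability tending to 1:

- for every level $t$ and every $v\in\mathcal V$,
$$\mathrm{card}\{i\in\Omega:(Av)_i\ge t\}\le800\log^2q/t; \tag{5}$$
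- any two distinct vertices have at most $20Kq$ common neighbours in $\Omega$;
- $\|\Gamma_{\Omega\Omega}\|\le4\log q$.

For the last item, (3) is applied to the rank-one projections on the selected unit vectors, with $\mu=2K(q+1)^2/q^2$. We also have $|\Omega|\ge Kq^3$ with probability tending to 1. Fix such an outcome and discard the surplus vertices.

*Step 3: the norm of $A_{UU}$.* Let $U\subset\Omega$ with $|U|\le k$. Let $v\in\mathcal V$ be a Perron vector of $A_{UU}$, extended by zeros, so that
$$\|A_{UU}\|^2=\sum_{i\in U}(Av)_i^2 .$$
Let $t_1$ be the smallest level above $q^{-1/2}$. We split the sum in three parts.

The components smaller than $20/q$ contribute at most $400k/q^2\le1/5$. By (5), those in $[20/q,t_1)$ contribute at most
$$\sum_{t<t_1}4t^2\cdot800\log^2q/t=o(1).$$
The remaining components form a set $W$ of size at most $800\sqrt q\log^2q$. They contribute at most $\|A_{WU}A_{WU}'\|$. Bounding this norm by the largest row sum gives
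$$\frac{k+20Kq|W|}{(q-1)^2}\le\frac1{2000}+o(1).$$
The total is less than $1/4$ for $q$ large enough. □

**Lemma 2** *For the design with Gram matrix $\Gamma_{\Omega\Omega}$, every nonempty $U\subset\Omega$ with $|U|\le k$ satisfies (2). Moreover $\|\kappa(U)\|_\infty\le3\sqrt k$ and $|U|/2\le\mathbf 1'\kappa(U)\le3|U|$.*

**Proof:** By lemma 1, $\lambda_{\min}(\Gamma_{UU})\ge(1-q^{-2})/2\ge1/3$. This gives both upper bounds on $\kappa(U)$. Let
$$z:=(Id-A_{UU})^{-1}\mathbf 1=\sum_{l\ge0}A_{UU}^l\mathbf 1,\qquad g:=\frac{\mathbf 1'z}{q^2-1}.$$
Then $z\ge\mathbf 1$ componentwise and $0\le g\le2k/(q^2-1)\le1/2$. A direct computation gives, for $j\notin U$,
$$\kappa(U)=\frac z{(1-q^{-2})(1+g)},\qquad u_j(U)=\frac{g-A_{jU}z}{1+g}\le\frac12 .$$
The lower bound on $\mathbf 1'\kappa(U)$ follows from the first formula. □

**Proof of theorem 1:** Let $q$ be the smallest power of 2 for which $k\ge2\log p$, so that $q$ is of order $\sqrt{\log p}$. Let $K=\lceil2R\rceil$. Place $\lceil p/(Kq^3)\rceil$ copies of the design of lemma 2 in orthogonal subspaces, and keep $p$ columns. This uses at most $p/K+q^3\le n-1$ rows, and we complete with zero rows. The resulting matrix $F$ has coherence at most $1/q$ and satisfies $\|\Sigma\|\le4\log q$.

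**Irrepresentability:** Let $S$ be uniform of size $r$. The probability that some block contains more than $k$ elements of $S$ is at most
$$p\binom{Kq^3}{k+1}\Big(\frac rp\Big)^{k+1}\le p\,\mathrm e^{-(k+1)}\le\frac1p,\qquad\text{provided that }\ \frac rp\le\frac{k+1}{\mathrm e^2Kq^3}. \tag{6}$$
This proviso holds when $r\le cn/\sqrt{\log n}$. Outside this event, lemma 2 applies in each block and gives (2). Proposition 1 then gives the bound on the curve.

**Sign recovery:** For the same sets $S$, we have $r/2\le\mathbf 1'\kappa(S)\le3r$. Proposition 1 yields, for $j\notin S$,
$$0\le u_j^+(S)\le1-\frac1{8r},\qquad\|\kappa^+(S)\|_\infty\le\frac{12\sqrt k}r,$$
and we have $\lambda_{\min}(X_S'X_S)\ge1/6$. Consider the vector supported on $S$ given by
$$\tilde\beta_S:=\beta_S^*+(X_S'X_S)^{-1}X_S'\varepsilon-\lambda\kappa^+(S).$$
It satisfies $X_S'(Y-X\tilde\beta)=\lambda\mathbf 1$. For $j\notin S$, the variable $X_j'(Y-X\tilde\beta)-\lambda u_j^+(S)$ is centred Gaussian with variance at most $\sigma^2$. The components of $(X_S'X_S)^{-1}X_S'\varepsilon$ have variance at most $6\sigma^2$.

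With probability at least $1-2/p$, each of these $p$ Gaussian variables is within $2\sqrt{\log p}$ standard deviations of 0. On this event, $|X_j'(Y-X\tilde\beta)|<\lambda$ for $j\notin S$ and $\|\tilde\beta-\beta^*\|_\infty<C\sigma\log p$. So $\tilde\beta_S$ is positive, and the optimality conditions of the LASSO hold, strictly outside $S$. Since $X_S$ has full column rank, $\tilde\beta$ is the unique LASSO solution. □

#### Proof of theorem 2

Let $v_1,\dots,v_m\in\mathbb R^{m-1}$ be the unit vertices of a centred regular simplex. Let $F^0$ be an $n_0\times p_0$ matrix with unit columns, and let $e_1,\dots,e_{p_0}$ be the canonical basis of $\mathbb R^{p_0}$. For $\theta>0$, let $F^\theta$ be the matrix with columns
$$(e_i\otimes v_l,\ \theta F^0_i),\qquad1\le i\le p_0,\quad1\le l\le m.$$
These columns have a common norm, and normalizing them does not change the quantities $u_j$. For a set $S$ of columns of $F^\theta$, let $T(S)$ be the set of groups $i$ whose $m$ columns all belong to $S$.

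**Lemma 3** *For $\theta$ small enough, the following holds for every $S$. Assume that the columns of $F^0_{T(S)}$ are independent and that, for $F^0$, $u_i(T(S))<1$ for all $i\notin T(S)$. Then the columns of $F^\theta_S$ are independent and, for $F^\theta$, $u_j(S)<1$ for all $j\notin S$.*

**Proof:** In a linear relation between columns of $F_S^\theta$, the coefficients are constant on each group. They therefore vanish outside the groups of $T(S)$, and they give a relation between the columns of $F^0_{T(S)}$. So the relation is trivial.

Write $w(S)=(w_1,\dots,w_{p_0},z/\theta)$. This vector minimizes $\sum_i\|w_i\|_2^2+\|z\|_2^2/\theta^2$ under the constraints
$$\langle v_l,w_i\rangle+\langle F_i^0,z\rangle=1\qquad\text{for }(i,l)\in S.$$
For $i\in T(S)$, these constraints mean that $w_i=0$ and $\langle F^0_i,z\rangle=1$.

Consider now a group with $k_i<m$ active columns. Let $\omega_i$ be the shortest vector having inner product 1 with its active vertices. By symmetry, and since $\sum_lv_l=0$, it has inner product $-k_i/(m-k_i)$ with the other vertices. The optimal choice is $w_i=(1-\langle F_i^0,z\rangle)\omega_i$. Hence an inactive column $j$ of this group satisfies
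$$1-u_j(S)=\frac m{m-k_i}\big(1-\langle F_i^0,z\rangle\big). \tag{7}$$
Finally, $z$ minimizes
$$\|z\|_2^2+\theta^2\sum_{i\notin T(S)}\|\omega_i\|_2^2\big(1-\langle F_i^0,z\rangle\big)^2\qquad\text{subject to }(F^0_{T(S)})'z=\mathbf 1 .$$
When $\theta\to0$, it converges to the vector $w(T(S))$ of the design $F^0$. So (7) is positive for small $\theta$. There are finitely many sets $S$, so one value of $\theta$ suits them all. □

**Proof of theorem 2:** Let $p_0=\lfloor p/m\rfloor$, let $K=\lceil2/\eta\rceil$, and choose $q$ as in the proof of theorem 1. Let $F^0$ be the block design of that proof with $p_0$ columns and $n_0\le\eta p_0/2+q^3$ rows.

Take $F^\theta$ from lemma 3, normalize it, and add $p-mp_0$ orthonormal columns in new coordinates. Call the result $F$ and let $X=F^+$. For large $p$, the number of rows of $X$ is
$$p-p_0+n_0+1\le p-(1-\eta)p/m\le n,$$
and we complete with zero rows.

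Let $S$ be uniform of size $r$. Any $k+1$ given groups all belong to $T(S)$ with probability at most $(r/p)^{m(k+1)}$. So (6) applies with $(r/p)^m$ in place of $r/p$. When $(r/p)^m\le c/\sqrt{\log p}$, each block of $F^0$ thus contains at most $k$ elements of $T(S)$, with probability at least $1-1/p$. Lemma 2, lemma 3 and proposition 1 conclude the proof. □

#### Proof of theorem 3

We may assume that $\eta\le1$. Set $L:=\log p$, $\pi:=L^{-b}$ and $G:=\Sigma-Id$. Fix $\zeta>0$ such that $4\zeta<\min(a,b/2)$ and $2b+9\zeta<1$, and let
$$M:=L^\zeta,\qquad\nu:=L^{-3\zeta},\qquad\tau:=\pi L^{-4\zeta},\qquad t_0:=\tau^2L^{-\zeta}=L^{-2b-9\zeta}.$$

For a set $T$, let $C^T$ be the Gram matrix of the columns of $F$ projected on the orthogonal complement of $\mathrm{span}(F_T)$. The following facts are elementary.

- The rows of $G$ and of $C^T$ have squared norm at most $B$, and both matrices have operator norm at most $B$.
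- For $T\subset\tilde T$, the matrix $C^T-C^{\tilde T}$ is positive semidefinite, with trace at most $B|\tilde T\setminus T|$. Row $i$ of $\Sigma-C^T$ has squared norm at most $B(1-C^T_{ii})$.
- Subsets of stable sets are stable. If $T$ is stable and $i\notin T$, then $1-C_{ii}^T\le B\sum_{l\in T}G_{il}^2$.
- If $T\cup I$ is a stable disjoint union, then $\lambda_{\min}(C^T_{II})\ge1/B$. Moreover, with $s:=\mathbf 1-u(T)$,
$$1-u_j(T\cup I)=s_j-C^T_{jI}(C^T_{II})^{-1}s_I,\qquad\|w(T\cup I)-w(T)\|_2^2=s_I'(C^T_{II})^{-1}s_I. \tag{8}$$

**Lemma 4** *Let $T$ contain each index independently with the same probability, at most $\pi$. Then*
$$\mathbb E\big[\mathbf 1_{T\text{ stable}}\|\kappa(T)-\mathbf 1\|_2^2\big]\le\pi^2pL^{o(1)},\qquad\mathbb E\Big[\mathbf 1_{T\text{ stable}}\sum_{i\notin T}u_i(T)^2\Big]\le\pi pL^{o(1)}.$$

**Proof:** Let $\xi$ be the indicator vector of $T$. We have
$$\mathbb E\|G\xi\|_2^2\le\pi\|G\|_F^2+\pi^2\|G\mathbf 1\|_2^2\le2\pi pB^2 .$$
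As $G_{ii}=0$, the variable $(G\xi)_i$ is independent of $\xi_i$. So $\mathbb E\|(G\xi)_T\|_2^2\le2\pi^2pB^2$. It remains to write $\kappa(T)-\mathbf 1=-\Sigma_{TT}^{-1}(G\xi)_T$ and, for $i\notin T$, $u_i(T)=(G\xi)_i+G_{iT}(\kappa(T)-\mathbf 1)$. □

**Lemma 5** *Let $Q$ be the product of $p$ Bernoulli laws with parameter $\gamma\le1/2$. For $j\in J$, let $Q_j$ be the product of Bernoulli laws with parameters $\gamma+h_i^j$, and let $f_j=dQ_j/dQ$. Assume that $\max_j\mathbb E_Qf_j^2\le p^{o(1)}$. Assume also that $\langle h^j,h^l\rangle\le o(\gamma)$ uniformly, except for a proportion at most $p^{-1/2}$ of the pairs $(j,l)$. Then the total variation distance between $Q$ and the average of the $Q_j$ tends to 0.*

**Proof:** We have
$$\mathbb E_Qf_jf_l=\prod_i\Big(1+\frac{h_i^jh_i^l}{\gamma(1-\gamma)}\Big)\le\exp\frac{\langle h^j,h^l\rangle}{\gamma(1-\gamma)}, \tag{9}$$
since all factors are nonnegative. For the exceptional pairs, the Cauchy–Schwarz inequality gives $\mathbb E_Qf_jf_l\le p^{o(1)}$. So the average density has mean 1 and second moment $1+o(1)$. □

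**Proof of theorem 3:** We construct a random set $\tilde S$, coupled with $S$, such that
$$d_{TV}(\tilde S,S)\to0\qquad\text{and}\qquad\mathbb P(S\text{ is stable and }\tilde S\text{ is good})\to0, \tag{10}$$
where $d_{TV}$ is the total variation distance between the laws. The theorem follows at once from (10).

Let $G^{\rm sm}$ be the matrix obtained from $G$ by keeping only the entries with $|G_{ij}|\le\tau$. Let $\nu_j$ be the squared norm of its row $j$.

**First case: the set $J:=\{j:\nu_j\ge\nu\}$ has at least $\eta p/20$ elements.**

For $j\in J$, let $h^j$ be row $j$ of $G^{\rm sm}$ multiplied by $2/\nu_j$. For large $p$,
$$\|h^j\|_\infty\le\pi,\qquad\|h^j\|_2^2\le4/\nu,\qquad\sum_i|h_i^j||G_{ji}|=2 .$$
Draw $j$ uniformly in $J$ and write $h=h^j$. With independent uniform variables $\upsilon_i$ on $[0,1]$, set
$$S=\{i:\upsilon_i\le\pi\},\qquad\tilde S=\{i:\upsilon_i\le\pi+h_i\}.$$

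By (9), $\mathbb E_Qf_j^2\le\exp(8/(\nu\pi))=p^{o(1)}$. The symmetric matrix $G-G^{\rm sm}$ has absolute row sums at most $B/\tau$. So the matrix with rows $h^j$ has norm $L^{O(1)}$, and $\sum_{j,l}\langle h^j,h^l\rangle^2\le pL^{O(1)}$. The proportion of pairs with $\langle h^j,h^l\rangle>p^{-1/5}$ is thus less than $p^{-1/2}$. Lemma 5 gives the first half of (10).

Let $\mathcal E$ be the event that $S$ and $\tilde S$ are stable and do not contain $j$. Since $h_j=0$, the last requirement fails with probability $\pi$. Let $\Delta$ be the symmetric difference of $S$ and $\tilde S$. On $\mathcal E$, define for $i\in\Delta$
$$(x_i,y_i):=\begin{cases}\big(C^{\tilde S\setminus i}_{ji}/C^{\tilde S\setminus i}_{ii},\ 1-u_i(S)\big)&\text{if }i\in\tilde S\setminus S,\\[2pt] \big(C^{\tilde S}_{ji},\ \kappa_i(S)\big)&\text{if }i\in S\setminus\tilde S.\end{cases}$$
In the first line, $x_i$ is the coefficient of $F_i$ in the regression of $F_j$ on $F_{\tilde S}$. Split $F_j$ into its fitted part and its residual in this regression, and take the inner product with $w(\tilde S)-w(S)$. This gives
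$$u_j(\tilde S)-u_j(S)=\sum_{i\in\Delta}\mathrm{sign}(h_i)\,x_iy_i. \tag{11}$$

We compare (11) with $\sum_{i\in\Delta}|G_{ji}|$, which has mean 2 and variance at most $2\tau$. We claim that
$$\mathbb E\sum_{i\in\Delta}\frac{G_{ji}^2}{|h_i|}\le B,\qquad\mathbb E\sum_{i\in\Delta}|h_i|\le\frac4\nu, \tag{12}$$
$$\mathbb E\,\mathbf 1_{\mathcal E}\sum_{i\in\Delta}\frac{(x_i-G_{ji})^2}{|h_i|}\le\pi L^{o(1)},\qquad\mathbb E\,\mathbf 1_{\mathcal E}\sum_{i\in\Delta}|h_i|(y_i-1)^2\le\frac{\pi L^{o(1)}}{\nu^2}. \tag{13}$$
The bounds (12) follow from $\mathbb P(i\in\Delta\mid j)=|h_i|$.

For the first bound of (13), note that on $\mathcal E$ we have $(x_i-G_{ji})^2\le\varphi_i(\tilde S\setminus i)$, where
$$\varphi_i(T):=2B^2\big[(C_{ji}^T-G_{ji})^2+G_{ji}^2(1-C^T_{ii})\big]\mathbf 1_{\{T\text{ stable},\ j\notin T\}}.$$
Given $j$, the events $\{i\in\Delta\}$ and $\{i\notin\tilde S\}$ are both independent of $\tilde S\setminus i$, and the second has probability at least $1/2$. So the expectation is at most $2\,\mathbb E\sum_{i\notin\tilde S,\,i\ne j}\varphi_i(\tilde S)$. By the facts listed before lemma 4, this is at most $\pi L^{o(1)}$, because $\mathbb E[\sum_{l\in\tilde S}G_{il}^2\mid j]\le2\pi B$ for every $i$.

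For the second bound of (13), condition on $S$ and $j$. An index $i$ belongs to $\Delta$ with probability at most $2|h_i|$ if $i\notin S$, and at most $|h_i|/\pi$ if $i\in S$. The average of $(h_i^j)^2$ over $j\in J$ is at most $4B/(\nu^2|J|)$. Lemma 4 then gives the bound.

Now write $x_iy_i-G_{ji}=(x_i-G_{ji})y_i+G_{ji}(y_i-1)$. By the Cauchy–Schwarz inequality, (12) and (13),
$$\mathbb E\,\mathbf 1_{\mathcal E}\sum_{i\in\Delta}|x_iy_i-G_{ji}|\le\sqrt\pi\,\nu^{-1}L^{o(1)}\to0 .$$
Lemma 4 also gives $\mathbb E\,\mathbf 1_{\mathcal E}u_j(S)^2\to0$. By (11), $\mathbb P(\mathcal E\text{ and }u_j(\tilde S)\le1)\to0$. This proves (10) in the first case.

**Second case: fewer than $\eta p/20$ indices satisfy $\nu_j\ge\nu$.**

Write $S=S_0\cup S_1$, where $S_0$ and $S_1$ are independent Bernoulli sets and $S_1$ has parameter $\gamma:=\exp(-(\log L)^2)$. Note that $\gamma$ is smaller than any power of $1/L$. Call $S_0$ *regular* if it is stable, $|S_0|\le2\pi p$ and $\sum_{i\notin S_0}u_i(S_0)^2\le\sqrt\pi\,p$. By lemma 4, the probability that $S$ is stable and $S_0$ is not regular tends to 0. When $S_0$ is not regular, we set $\tilde S=S$.

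Fix now a regular $S_0$. All the estimates below are uniform in $S_0$. Write $C=C^{S_0}$ and $s=\mathbf 1-u(S_0)$, and let
$$V_0:=\{i\notin S_0:\ \nu_i<\nu,\ \ 1-C_{ii}\le\sqrt\pi,\ \ 1/2\le s_i\le3/2\}.$$
Then $|V_0|\ge(1-\eta/20-o(1))p$. For distinct $i,l\in V_0$ we have $|C_{il}|\le L^{-a}+\sqrt\pi$. Define now
$$J:=\Big\{j\in V_0:\ \sum_{i\in V_0\setminus j}C_{ji}\mathbf 1_{C_{ji}\ge t_0}>M\Big\}.$$

*Step 1: $|J|\ge\eta p/20$ for large $p$.* Assume the contrary. Let $V=V_0\setminus J$ and $E=C_{VV}-Id$. Then $|V|-2n\ge\eta p/6$.

The eigenvalues of $E$ are at least $-1$, and at least $|V|-n$ of them equal $-1$. The polynomial $x^3-3x+2=(x-1)^2(x+2)$ is nonnegative for $x\ge-1$ and equals 4 at $-1$. Since $\mathrm{tr}\,E\ge-\sqrt\pi\,p$, we obtain
$$\mathrm{tr}\,E^3\ge2(|V|-2n)+3\,\mathrm{tr}\,E\ge\eta p/4. \tag{14}$$

Define two symmetric $V\times V$ matrices with nonnegative entries by
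$$D_{il}:=|G_{il}|\mathbf 1_{G_{il}<-\tau},\qquad P_{il}:=E_{il}\mathbf 1_{E_{il}\ge t_0}.$$
The row sums of $P$ are at most $M$. Thus $\|P\|\le M$ and
$$\|P\|_F^2\le pM(L^{-a}+\sqrt\pi)=O(\nu p).$$
An entry $G_{il}>\tau$ is at most $2P_{il}+2|C_{il}-G_{il}|$. Therefore
$$\|E+D\|_F\le3\|(C-\Sigma)_{VV}\|_F+\|G^{\rm sm}_{VV}\|_F+2\|P\|_F=O(\sqrt{\nu p}).$$
Moreover $\|E\|\le B$, and both $\|E\|_F$ and $\|D\|_F$ are at most $\sqrt{Bp}$. Consequently, for every matrix $Z$,
$$|\mathrm{tr}(EZE)-\mathrm{tr}(DZD)|=O\big(\|Z\|\sqrt{B\nu}\,p\big). \tag{15}$$
The right-hand side is $o(p)$ for $Z=E$ and for $Z=P$.

Entrywise, $E\le t_0\mathbf 1\mathbf 1'+P$. The entries of $D$ are nonnegative and its row sums are at most $B/\tau$. Using (15) twice, we get
$$\mathrm{tr}\,E^3\le t_0\|D\mathbf 1\|_2^2+\mathrm{tr}(EPE)+o(p)\le\frac{t_0B^2p}{\tau^2}+B\sqrt{Bp}\,\|P\|_F+o(p)=o(p).$$
This contradicts (14).

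*Step 2: the sets to be inserted.* Let $j\in J$. There are $O(\log L)$ dyadic scales between $t_0$ and 1. So there is $t\in[t_0,1]$ such that the set
$$W:=\{i\in V_0\setminus j:\ t\le C_{ji}<2t\}$$
satisfies $t|W|\ge L^{\zeta/2}$. Let $I$ be a uniform subset of $W$ of size $\lceil4/t\rceil$, and let $\varrho:=|I|/|W|\le5L^{-\zeta/2}$. If $H$ is the off-diagonal part of $C_{WW}$, then
$$\mathbb E\|H_{II}s_I\|_2^2\le\varrho^3\|Hs_W\|_2^2+\varrho^2\sum_{i,l\in W}H_{il}^2s_l^2\le5B^2\varrho|I|.$$
The diagonal entries of $C_{II}$ are within $\sqrt\pi$ of 1. Hence we can fix a set $I=I_j$, of size at most $5/t_0$, such that
$$C_{jI}s_I\ge2\qquad\text{and}\qquad\|C_{jI}\|_2\,\|C_{II}s_I-s_I\|_2\le L^{-\zeta/5}. \tag{16}$$
Since $C_{ji}\ge t_0$ for $i\in I_j$, each index belongs to at most $B/t_0^2$ of the sets $I_j$.

*Step 3: the coupling.* Draw $j$ uniformly in $J$ and set $\tilde S:=S\cup I_j$. We apply lemma 5 to $S_1$, with $h^j$ equal to $1-\gamma$ on $I_j$ and to 0 elsewhere. Each set $I_j$ meets at most $L^{O(1)}$ of the others. Because $2b+9\zeta<1$,
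$$\mathbb E_Qf_j^2=\gamma^{-|I_j|}\le\exp\big(5L^{2b+9\zeta}(\log L)^2\big)=p^{o(1)}.$$
This gives the first half of (10).

Let $\hat C=C^S$ and $\hat s=\mathbf 1-u(S)$. When $S$ is stable, the listed facts and (8) give
$$\mathrm{tr}(C-\hat C)+\|s-\hat s\|_2^2\le B|S_1|+B^2\sum_{i\in S_1}s_i^2 .$$
The right-hand side has expectation at most $\gamma pL^{o(1)}$. Call $i$ *disturbed* if $C_{ii}-\hat C_{ii}+(s_i-\hat s_i)^2>\sqrt\gamma$. The probability that $S$ is stable and $I_j\cup\{j\}$ contains a disturbed index is at most $\sqrt\gamma\,L^{O(1)}$, which tends to 0.

Assume finally that $\tilde S$ is stable and that $I_j\cup\{j\}$ contains no disturbed index. This set is then disjoint from $S$. On it, the entries of $C-\hat C$ and $s-\hat s$ are at most $\gamma^{1/4}$ in absolute value. With $I=I_j$, (8) and (16) give
$$1-u_j(\tilde S)=\hat s_j-\hat C_{jI}\hat s_I+\hat C_{jI}\hat C_{II}^{-1}(\hat C_{II}\hat s_I-\hat s_I)\le\tfrac32-2+BL^{-\zeta/5}+o(1)<0 .$$
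So $\tilde S$ is not good. This proves (10) in the second case. □
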